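# DUALITY RELATIONS FOR BEST APPROXIMATION BY SETS CONVEX WITH RESPECT TO AN OPERATOR

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $T$ be a bounded linear operator on a real normed space $X$. A set $Y\subset X$ is called *$T$-convex* if $Ty+(I-T)y'\in Y$ for all $y,y'\in Y$. For $T=pI$, $0<p<1$, these are the *$p$-convex* sets, whose closures are convex (A. Aleman [1]).

Real ratios outside $[0,1]$ were studied by R. G. E. Pinch [14], and complex ones by S. Fenner, F. Green and S. Homer [8]. A $p$-convex set with more than one point may then be discrete, for instance when $p$ is an algebraic integer whose other conjugates lie in $]0,1[$. J. M. Campbell [4] recently treated Pinch's conjecture in the converse direction. Operator coefficients were considered by W. Fechner and Zs. Páles [7], who obtain midpoint convexity of the closure when $2T-I$ has spectral radius less than $1$.

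We are interested in two duality relations for a nonempty set $Y$. The first is
$$d(x,Y)=\sup\{f(x)-\sup f(Y): f\in X^*,\ \|f\|\le1\}.\tag{1}$$
For the second, let $K\ni0$ be a convex cone. For a linear functional $f$, continuous or not, put $|||f|||=\sup\{f(-k):k\in K,\ \|k\|\le1\}$. Define
$$E(x)=\inf\{\|k\|:k\in K,\ x+k\in Y\},\qquad S(x)=\sup\{f(x)-\sup f(Y):|||f|||\le1\}.$$
Thus $E(x)$ is the best approximation of $x$ with conical restriction $K$, and it is finite exactly on $Y-K$. The second relation is
$$E(x)=S(x).\tag{2}$$
For convex sets these relations are treated in [12] and [13]. Ş. Cobzaş and I. Muntean extended them as follows.

THEOREM 1.1 ([5], Theorems 2.3, 2.4, 3.3). *Let $0<p<1$ and let $Y$ be nonempty and $p$-convex.*

a) *Relation (1) holds for all $x$. If $x\notin\bar Y$, the supremum is attained at a functional of norm one.*

b) *If $Y-K=X$ and $E$ is continuous at some point, then (2) holds for all $x$. If $x\notin\bar Y$, the supremum is attained at some $f\in X^*$ with $|||f|||=1$.*

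In [5], part b) is stated relative to a subspace $Z\supset Y$, which amounts to replacing $X,K$ by $Z,K\cap Z$. Later duality results concern asymmetric seminorms [6] and nearly convex functions on $\mathbb R^n$ [3]. The coefficients there are still numbers between $0$ and $1$.

We determine the exact condition on the spectrum under which $p$ can be replaced by an operator. Let $\sigma(T)$ be the spectrum of $T$ on the complexified completion of $X$. It is compact and *symmetric*, that is, invariant under complex conjugation. For a compact $\Sigma\subset\mathbb C$, let $\hat\Sigma$ be the union of $\Sigma$ and the bounded components of its complement. Write $\operatorname{cap}\Sigma$ for the logarithmic capacity and $\|u\|_\Sigma=\max_\Sigma|u|$. We call a nonempty symmetric compact set $\Sigma$ *admissible* if

(A1) $\operatorname{cap}(\Sigma\cup[0,1])<1$;

(A2) no algebraic integer lies, together with all its conjugates, in $\hat\Sigma\,\cup\,]0,1[$.

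An operator is *admissible* if its spectrum is.

In Section 2 we prove that Theorem 1.1 a) holds for $T$-convex sets whenever $T$ is admissible. For every other $T$, relation (1) fails for the coordinatewise action of $T$ on $\ell^\infty(X)$, and in $X$ itself if $\dim X<\infty$.

Section 3 extends Theorem 1.1 b) to admissible operators, provided that $T$ is scalar, or $X$ is complete and $K$ is $T$-convex, or $K$ has interior points. An example shows that some such proviso is needed. Continuity of $E$ is weakened to boundedness on a ball, and without the assumption $Y-K=X$ we obtain (2) off the boundary of $\overline{Y-K}$. For $0<p<1$ and $Y-K=X$ we also find all cones for which (2) needs no hypothesis on $E$. Section 4 treats caverns.

Four classical results will be used.

THEOREM 1.2 (Fekete, Szegő; [15], §5.5). *A compact set $F$ has $\operatorname{cap}F<1$ if and only if $\|q\|_F<1$ for some nonconstant monic polynomial $q$. If $F$ is symmetric, $q$ can be taken real.*

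THEOREM 1.3 (Mergelyan; [16], Theorem 20.5). *Let $F$ be symmetric and compact, with connected complement. Let $\varphi$ be continuous on $F$ and holomorphic in its interior, with $\varphi(\bar z)=\overline{\varphi(z)}$. Then $\varphi$ is a uniform limit on $F$ of real polynomials.*

In both statements, real polynomials are obtained by taking real parts of the coefficients.

THEOREM 1.4 (Pólya; [11], Theorem 56). *A real polynomial which is positive on $[0,1]$ has, for all large $n$, nonnegative coefficients in the basis $z^j(1-z)^{n-j}$, $0\le j\le n$.*

THEOREM 1.5 (see [2]). *If $K$ is a closed convex cone in a Banach space $X=K-K$, there is a constant $c$ such that for each $h\in X$ some $k\in K$ satisfies $k-h\in K$ and $\|k\|\le c\|h\|$.*

All normed spaces below are real and nonzero, and all operators are linear and bounded.

**2. Duality relations for $T$-convex sets.** Let $\mathcal P$ consist of the constants $0,1$ and all $P\in\mathbb Z[z]$ with $0<P<1$ on $]0,1[$. If $P,Q\in\mathcal P$, then $zP+(1-z)Q\in\mathcal P$. Hence, for every $v\in X$, the set $\{P(T)v:P\in\mathcal P\}$ is $T$-convex and contains $0$ and $v$.

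We begin with three lemmas on polynomials. Their origins are given in Remark 2.9.

LEMMA 2.1. *A $T$-convex set $Y$ is $P(T)$-convex for every $P\in\mathcal P$.*

*Proof.* By induction on $n$, the set $Y$ contains every sum
$$\sum_{\omega\in\{0,1\}^n}T^{|\omega|}(I-T)^{n-|\omega|}y_\omega\tag{3}$$
with $y_\omega\in Y$, where $|\omega|$ is the number of ones in $\omega$.

Let $P\ne0,1$. Remove the factors $z$ and $1-z$ from $P$ and from $1-P$, and apply Theorem 1.4. For large $n$ this gives $P=\sum a_jz^j(1-z)^{n-j}$ with $0\le a_j\le\binom nj$. The $a_j$ are integers, because $z^i=z^i(z+(1-z))^{n-i}$. Given $y,y'\in Y$, take $y_\omega=y$ for exactly $a_j$ of the words with $|\omega|=j$, and $y_\omega=y'$ for the others. Then (3) equals $P(T)y+(I-P(T))y'$. ∎

LEMMA 2.2. *Let $G\subset\mathbb C$ be compact, and let $q$ be a monic real polynomial of degree $d\ge1$ with $\|q\|_G<1$. There is a constant $C$ such that for every real polynomial $u$ some $U\in\mathbb Z[z]$ satisfies $\|u-U\|_G\le C$. If $u$ is monic, $U$ can be taken monic of the same degree.*

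*Proof.* For $n=i+jd$, $0\le i<d$, put $e_n=z^iq^j$. This polynomial is monic of degree $n$, and $C=\sum_n\|e_n\|_G<\infty$. For $n=\deg u,\dots,0$ in turn, subtract $c_ne_n$ with $c_n\in[0,1[$ chosen to make the coefficient of $z^n$ an integer. Higher coefficients are not affected, and the first $c_n$ is zero if $u$ is monic. ∎

LEMMA 2.3. *Let $F$ be symmetric and compact, with connected complement and $\operatorname{cap}F<1$. Call $s\in\mathbb Z[z]$ small if $\|s\|_F<1$. Every common zero $\alpha$ of the small polynomials is an algebraic integer which lies in $F$ together with all its conjugates.*

*Proof.* Take a real $q$ as in Theorem 1.2 and a compact neighbourhood of $F$ on which $|q|<1$. Lemma 2.2, applied to the powers $q^n$, gives monic $U_n\in\mathbb Z[z]$ of increasing degrees, uniformly bounded on that neighbourhood. By Montel's theorem a subsequence converges uniformly on $F$. Thus some difference $g=U_n-U_m$, $n>m$, is small and monic, and $\alpha$ is an algebraic integer.

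Let $\beta$ be $\alpha$ or one of its conjugates. Then $\beta$ is also a zero of every small polynomial. Suppose that $\beta\notin F$. Theorem 1.3, applied on $F\cup\{\beta,\bar\beta\}$, gives a real polynomial $u$ with $\|u\|_F<1<|u(\beta)|$. Choose a compact neighbourhood $G$ of $F$ on which $|u|<1$ and $|g|<1$.

Since $g(\beta)=0$, Lemma 2.2 applies on $G\cup\{\beta\}$ with $g$ in place of $q$. Applied to $u^n$, it gives $V_n\in\mathbb Z[z]$, uniformly bounded on $G$, with $|V_n(\beta)|\to\infty$. By Montel's theorem again, some $V_n-V_m$ is small and does not vanish at $\beta$. This is a contradiction. ∎

The next theorem explains the definition of admissibility.

THEOREM 2.4. *For a nonempty symmetric compact set $\Sigma$, the following are equivalent:*

a) *$\Sigma$ is admissible;*

b) *on some compact neighbourhood $D$ of $\Sigma$, every constant $t\in\,]0,1[$ is a uniform limit of polynomials from $\mathcal P$;*

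c) *$\|2P-1\|_\Sigma<1$ for some $P\in\mathcal P$.*

*Proof.* a) ⇒ b). First note that if a symmetric compact set $D$ has connected complement, so does $D\cup[0,1]$. It suffices to consider a point outside $D$ in the open upper half-plane. Join it to a distant point by a path missing $D$. Fold the path by $\xi+i\eta\mapsto\xi+i|\eta|$ and shift it slightly upwards. The new path misses both $D$ and the real axis.

Put $F=\hat\Sigma\cup[0,1]$. By (A1) and the maximum principle, there is a monic real $q$ with $\|q\|_F<1$. So Lemma 2.3 applies to $F$. By (A2), the small polynomials have no common zero outside $\{0,1\}$. A nonzero polynomial has finitely many zeros, so we can choose small $s_1,\dots,s_r$ with no common zero outside $\{0,1\}$.

Condition (A2) also gives $0,1\notin\hat\Sigma$, so these points can be joined to infinity outside $\hat\Sigma$. Let $D$ be the closed $\delta$-neighbourhood of $\hat\Sigma$ together with the bounded components of its complement, and put $G=D\cup[0,1]$. For small $\delta$ we have $0,1\notin D$ and, by the maximum principle,
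$$\|q\|_G<1,\qquad\theta:=\max_i\|s_i\|_G<1.$$
The set $G$ is symmetric, has connected complement, and has the same interior as $D$. Let $C$ be its constant from Lemma 2.2.

Put $w=z(1-z)$. Choose a continuous $\chi:G\to[0,1]$ equal to $1$ on $D$ and to $0$ near $0$ and $1$. Define
$$\varphi=\chi\cdot(t/w-1),$$
with $\varphi=0$ near $0$ and $1$.

Given $\varepsilon>0$, take $N$ with $rC\theta^N<\varepsilon$. The greatest common divisor of $s_1^N,\dots,s_r^N$ in $\mathbb R[z]$ divides some power $w^a$. Hence $w^a=\sum b_is_i^N$ with real polynomials $b_i$. Theorem 1.3 applies to $\varphi/w^a$, extended by zero at $0$ and $1$, and gives a real polynomial $v$ with $\|\varphi-w^av\|_G<\varepsilon$. Choose $U_i\in\mathbb Z[z]$ with $\|b_iv-U_i\|_G\le C$. Then
$$V=\sum U_is_i^N\in\mathbb Z[z],\qquad\|V-\varphi\|_G<2\varepsilon.$$

Set $P=w(1+V)$. On $D$ we have $w(1+\varphi)=t$, so $\|P-t\|_D\le2\varepsilon\|w\|_D$. On $]0,1[$ we have $0<w\le1/4$, and therefore
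$$1+\varphi=1-\chi+\chi t/w\ge\min\{1,4t\},\qquad w(1+\varphi)=(1-\chi)w+\chi t\le\max\{1/4,t\}.$$
Consequently $P\in\mathcal P$ when $\varepsilon$ is small.

b) ⇒ c). Take $t=1/2$.

c) ⇒ a). Put $R=2P-1$, a nonzero integer polynomial. Since $P\ne0,1$, we have $|R|<1$ on $]0,1[$. By the maximum principle, $|R|<1$ on $\hat\Sigma$ as well. For large $N$, the integer polynomial $wR^N$ has norm less than $1$ on $\Sigma\cup[0,1]$. Dividing it by its leading coefficient gives (A1).

Suppose that $\alpha_1,\dots,\alpha_d$ is a complete set of conjugate algebraic integers in $\hat\Sigma\,\cup\,]0,1[$. Then $\prod R(\alpha_i)$ is a rational integer of modulus less than $1$, hence zero. So some algebraic integer $P(\alpha_i)$ equals $1/2$, which is impossible. ∎

PROPOSITION 2.5. *Let $T$ be admissible and let $Y$ be $T$-convex.*

a) *For each $t\in\,]0,1[$ there are $P_n\in\mathcal P$ with $\|P_n(T)-tI\|\to0$.*

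b) *$\bar Y$ is convex.*

c) *If $X$ is complete or $T$ is scalar, and $\operatorname{int}Y\ne\emptyset$, then $\operatorname{int}Y=\operatorname{int}\bar Y$.*

*Proof.* Part a) follows from Theorem 2.4 b) and the continuity of the holomorphic functional calculus. Put $A_n=P_n(T)$. For $y,y'\in Y$, Lemma 2.1 gives $A_ny+(I-A_n)y'\in Y$. Hence $ty+(1-t)y'\in\bar Y$, and b) follows.

For c), let $x_0\in\operatorname{int}Y$ and $x\in\operatorname{int}\bar Y$. Choose $t$ so small that $u=(x-tx_0)/(1-t)\in\bar Y$, and take $u_n\in Y$ tending to $u$. Under either hypothesis, $A_n$ is invertible for large $n$ and $A_n^{-1}\to t^{-1}I$. Thus
$$v_n:=A_n^{-1}\bigl(x-(I-A_n)u_n\bigr)\to x_0,\qquad x=A_nv_n+(I-A_n)u_n.\tag{4}$$
For large $n$ we have $v_n\in Y$, and so $x\in Y$. ∎

We can now prove the first duality theorem. Denote by $T_\infty$ the coordinatewise action of $T$ on the space $\ell^\infty(X)$ of bounded sequences. An operator on a Banach space is invertible exactly when its coordinatewise action is, so $\sigma(T_\infty)=\sigma(T)$.

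THEOREM 2.6. *Let $T$ be an operator on a normed space $X$.*

a) *If $T$ is admissible, then (1) holds for every nonempty $T$-convex set $Y$ and every $x\in X$. If $x\notin\bar Y$, the supremum is attained at a functional of norm one.*

b) *Relation (1) holds at all points for all nonempty $T_\infty$-convex subsets of $\ell^\infty(X)$ if and only if $T$ is admissible.*

c) *If $\dim X<\infty$, relation (1) holds at all points for all nonempty $T$-convex subsets of $X$ if and only if $T$ is admissible.*

*Proof.* a) Neither side of (1) changes when $Y$ is replaced by $\bar Y$. This set is convex by Proposition 2.5, so Theorem 1.1 a) applies. This also proves sufficiency in b) and c).

b) Suppose that $T$ is not admissible. Theorem 2.4 and the spectral mapping theorem give
$$\|2P(T)-I\|\ge\|2P-1\|_{\sigma(T)}\ge1\qquad(P\in\mathcal P).$$
Since $\mathcal P$ is countable, there is a sequence $v=(v_n)$ of unit vectors with $\sup_n\|(2P(T)-I)v_n\|\ge1$ for every $P\in\mathcal P$. The set $Y=\{P(T_\infty)v:P\in\mathcal P\}$ is $T_\infty$-convex and $d(v/2,Y)\ge1/2$. But $0,v\in Y$, so the right side of (1) vanishes at $v/2$.

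c) Suppose again that $T$ is not admissible. Condition (A1) holds, as one sees by multiplying the characteristic polynomial by a high power of $z(z-1)$. So there is a complete set of conjugate algebraic integers $\alpha_1,\dots,\alpha_d$ in $\sigma(T)\,\cup\,]0,1[$.

For each $\alpha_i\in\sigma(T)$, choose a nonzero real-linear map $\phi_i:X\to\mathbb C$ with $\phi_i\circ T=\alpha_i\phi_i$. Take $v\ne0$ outside the kernels of these maps, and put $Y=\{P(T)v:P\in\mathcal P\}$. Suppose that $v/2\in\bar Y$. Since $\phi_i(P(T)v)=P(\alpha_i)\phi_i(v)$, some $P\in\mathcal P\setminus\{0,1\}$ satisfies $|2P(\alpha_i)-1|<1$ for all $\alpha_i\in\sigma(T)$. The same inequality holds for $\alpha_i\in\,]0,1[$. This was shown to be impossible at the end of the proof of Theorem 2.4. Hence $d(v/2,Y)>0$, and (1) fails at $v/2$. ∎

EXAMPLE 2.7. Every nonempty symmetric compact subset of the disc $|z-\frac12|<\frac12$ is admissible: take $P=z$ in Theorem 2.4 c). This covers $T=pI$ with $0<p<1$, and the spectral condition of [7]. It also covers multiplication by the variable on $C[\frac14,\frac34]$. In that space $\mathcal P$ itself is $T$-convex, but it is not $p$-convex for any $p\in\,]0,1[$, since its only constants are $0$ and $1$.

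Admissible spectra need not lie in this disc. Every nonempty compact $\Sigma\subset\,]0,2[\,\setminus\{1\}$ is admissible. Indeed, $\operatorname{cap}[0,2]=1/2$, and if an algebraic integer $\alpha$ has all its conjugates in $]0,2[$, then $\alpha-1$ has norm zero.

Admissibility cannot be tested point by point. The sets $\{\sqrt2\}$ and $\{-\sqrt2\}$ are admissible, but their union is not. Nor can it be tested on finite subsets. Let $\Sigma$ be a compact set of real transcendental numbers with Lebesgue measure greater than $4$. It satisfies (A2), and all its nonempty finite subsets are admissible. Yet (A1) fails, because the capacity of a real compact set is at least a quarter of its measure ([15], §5.3).

EXAMPLE 2.8. In Theorem 2.6 b) one cannot replace $\ell^\infty(X)$ by $X$. The operator $T=\operatorname{diag}(\frac12,\frac13,\dots)$ on $\ell^2$ is not admissible, since $0\in\sigma(T)$. Given $t\in\,]0,1[$, Theorem 2.4 provides $P_n\in\mathcal P$ with $|P_n-t|<1/n$ on $[\frac1{n+1},\frac12]$. Since $\|P_n(T)\|\le1$, we get $P_n(T)x\to tx$ for every $x$. So all $T$-convex sets have convex closure, and (1) holds for them.

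REMARK 2.9. For scalars, Lemma 2.1 goes back to [14] and [8]. The rounding in Lemma 2.2 is the classical device of Kakeya and Fekete, and Lemma 2.3 belongs to the theory of the algebraic kernel; see [9]. Campbell [4] combines Pinch's polynomials with this theory on $[0,1]\cup\{p\}$, and we claim no novelty for the criterion in the scalar case. Theorem 2.4 handles arbitrary spectra. There the capacity and the holes of the spectrum become obstructions, and the approximation must hold on a neighbourhood of the spectrum.

**3. Duality relations under conical restrictions.** In this section $Y$ is nonempty and $K\ni0$ is a convex cone. The first two lemmas do not involve $T$.

LEMMA 3.1. a) *$S\le E$. Suppose that $E(x)<\infty$ and that a linear functional $f$ satisfies*
$$f(x'-x)\le E(x')-E(x)\quad\text{for all }x'\in X.\tag{5}$$
*Then $|||f|||\le1$ and $E(x)=S(x)=f(x)-\sup f(Y)$. If $E(x)>0$, then $|||f|||=1$.*

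b) *If $x'-x\in K$, then $E(x)\le E(x')+\|x'-x\|$.*

c) *If $Y$ and $K$ are $A$-convex for an operator $A$, and $u,v\in Y-K$, then*
$$E(Av+(I-A)u)\le\|A\|E(v)+\|I-A\|E(u).$$

*Proof.* a) If $|||f|||\le1$, $k\in K$ and $x+k\in Y$, then
$$f(x)-\sup f(Y)\le f(-k)\le|||f|||\,\|k\|.\tag{6}$$
Hence $S\le E$. Now assume (5) and take $x'=y-k$ with $y\in Y$, $k\in K$. Since $E(x')\le\|k\|$, we obtain
$$f(y)+f(-k)-\|k\|\le f(x)-E(x).$$
Replacing $k$ by large multiples gives $f(-k)\le\|k\|$. Taking $k=0$ gives $E(x)\le f(x)-\sup f(Y)\le S(x)$, so equality holds. Finally, (6) yields $E(x)\le|||f|||\,E(x)$.

b) If $k\in K$ and $x'+k\in Y$, then $x'-x+k$ competes in the definition of $E(x)$.

c) If $k,k'\in K$ and $v+k,\ u+k'\in Y$, then $Ak+(I-A)k'$ competes in the definition of $E(Av+(I-A)u)$. ∎

LEMMA 3.2. *Let $X$ be complete and let $K$ be closed, with $K-K=X$. If $x_0$ is an algebraically interior point of $Y-K$, then $E$ is bounded on a ball about $x_0$.*

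*Proof.* Otherwise there are $h_n$ with $\|h_n\|\le4^{-n}$ and $E(x_0+h_n)\ge n$. By Theorem 1.5, choose $k_n\in K$ with $k_n-h_n\in K$ and $\|k_n\|\le c4^{-n}$. Put $k=\sum2^nk_n$, and take $s>0$ with $E(x_0+sk)<\infty$.

When $s2^n\ge1$, closedness of $K$ gives $sk-k_n\in K$, and hence $sk-h_n\in K$. By Lemma 3.1 b),
$$n\le E(x_0+sk)+\|sk-h_n\|.$$
The right side is bounded, a contradiction. ∎

The following theorem is our extension of Theorem 1.1 b).

THEOREM 3.3. *Let $T$ be an admissible operator on a normed space $X$, let $Y$ be nonempty and $T$-convex, and let $K$ be a convex cone. Put $M=\overline{Y-K}$. Assume one of the following:*

(i) *$T$ is scalar and $E$ is bounded on some ball;*

(ii) *$X$ is complete, $K$ is $T$-convex, and $E$ is bounded on some ball;*

(iii) *$X$ is complete, $K$ is closed and $T$-convex, $K-K=X$, and $Y-K$ has an algebraically interior point;*

(iv) *$K$ has nonempty interior.*

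*Then $M$ is convex, and (2) holds at every point outside the boundary of $M$. On $\operatorname{int}M$ the function $E$ is finite, convex and continuous. For each $x\in\operatorname{int}M$ there is $f\in X^*$ with $|||f|||\le1$ and*
$$E(x)=f(x)-\sup f(Y),$$
*and $|||f|||=1$ if $E(x)>0$. In particular, if $Y-K$ is dense, these conclusions hold throughout $X$.*

*Proof.* The set $M$ is the closure of $\bar Y-K$, so it is convex by Proposition 2.5. If $x\notin M$, choose $f\in X^*$ with $f(x)>\sup f(Y-K)$. Then $f(-k)\le0$ for all $k\in K$, so $|||nf|||=0$ for every $n\ge1$. Hence $S(x)=\infty=E(x)$.

Let $e$ be the lower semicontinuous hull of $E$, so that $0\le e\le E$. Its epigraph is the closure of
$$(Y\times\{0\})+\{(-k,s):k\in K,\ s\ge\|k\|\}.$$
The second summand is convex, and replacing $Y$ by $\bar Y$ does not change the closure. Thus $e$ is convex.

In all four cases, $E$ is bounded by a constant $L$ on a ball about some point $x_0$. In case (iii) this is Lemma 3.2. In case (iv) it follows from $E(y-k)\le\|k\|$, with $y\in Y$ fixed and $k$ near an interior point of $K$.

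Consequently $e$ is continuous, and has a continuous subgradient, at every interior point of $\operatorname{dom}e=\{e<\infty\}$. This convex set has nonempty interior and lies between $Y-K$ and $M$, so its interior is $\operatorname{int}M$. It is therefore enough to prove
$$E(x)\le e(x)\qquad(x\in\operatorname{int}M).\tag{7}$$
Indeed, a subgradient of $e$ at $x$ then satisfies (5), and Lemma 3.1 a) applies.

Consider cases (i)–(iii). For small $t>0$, the point $u=(x-tx_0)/(1-t)$ belongs to $\operatorname{int}M$. Choose $u_n\to u$ with $E(u_n)\to e(u)$, and take $A_n=P_n(T)\to tI$ as in Proposition 2.5. For large $n$, the operator $A_n$ is invertible, and both $Y$ and $K$ are $A_n$-convex. For $K$ in case (i), this holds because $A_n$ is a scalar in $]0,1[$. In the other instances it follows from Lemma 2.1.

Define $v_n\to x_0$ by (4). For large $n$, Lemma 3.1 c) gives
$$E(x)\le\|A_n\|L+\|I-A_n\|E(u_n).$$
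Hence $E(x)\le tL+(1-t)e(u)$. Letting $t\to0$ and using the continuity of $e$ at $x$, we obtain (7).

In case (iv), let $k_0\in\operatorname{int}K$. For small $s>0$, choose $u_n\to x+sk_0$ with $E(u_n)\to e(x+sk_0)$. Eventually $u_n-x\in K$, so Lemma 3.1 b) gives $E(x)\le e(x+sk_0)+s\|k_0\|$. Letting $s\to0$ proves (7). ∎

A characterization of the elements of best approximation follows.

COROLLARY 3.4. *Under the hypotheses of Theorem 3.3, let $x\in\operatorname{int}M$ and $y\in Y\cap(x+K)$, $y\ne x$. Then $y$ is a nearest point to $x$ in $Y\cap(x+K)$ if and only if there is $f\in X^*$ such that: a) $|||f|||=1$; b) $f(x-y)=\|x-y\|$; c) $f(y)=\sup f(Y)$.*

*Proof.* If such an $f$ exists, then $\|x-y\|=f(x)-\sup f(Y)\le S(x)\le E(x)$. Conversely, if $y$ is a nearest point, the functional from Theorem 3.3 satisfies a) and
$$\|x-y\|=f(x)-\sup f(Y)\le f(x-y)\le\|x-y\|.$$
This gives b) and c). ∎

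The next example shows that the $T$-convexity of $K$ cannot be omitted from (ii), even when $Y-K=X$ and $E$ has points of continuity.

EXAMPLE 3.5. Let $X$ be the Euclidean plane and $T=\operatorname{diag}(p,q)$, where $p,q\in\,]0,1[$ are algebraically independent. This operator is admissible. Put $K=\{(s,s):s\ge0\}$ and $\Lambda=K-K$. Denote by $[H]$ the $T$-convex hull of a set $H$. It consists of the sums (3) with $y_\omega\in H$.

For $H_0=\{(n,n):n=0,1,\dots\}$, the hull lies in the first quadrant, so $[H_0]\cap\Lambda\subset K$. List as $J_\xi$, $\xi<\mathfrak c$, the nondegenerate open segments parallel to $\Lambda$ and disjoint from it. We choose $y_\xi\in J_\xi$ by transfinite induction, preserving the inclusion $[H]\cap\Lambda\subset K$ for $H=H_0\cup\{y_\eta:\eta<\xi\}$. Limit stages cause no difficulty, since each sum (3) is finite.

An element of $[H\cup\{y\}]$ lies in $[H]$, or equals $y$, or has the form $P(T)y+b$. Here $P\in\mathcal P$ is nonconstant and $b$ belongs to the $\mathbb Z[T]$-module generated by $H$. There are fewer than $\mathfrak c$ such pairs $(P,b)$. Since $P(p)\ne P(q)$, each pair gives $P(T)y+b\in\Lambda$ for at most one $y\in J_\xi$. A suitable $y_\xi$ therefore exists.

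Let $Y$ be the hull of $H_0$ and all the $y_\xi$. Then $E=0$ off $\Lambda$, and $Y-K=X$ because $H_0\subset Y$. Since $Y$ is dense, $S=0$ everywhere. However, $0\in Y\cap\Lambda\subset K$ gives $E(-1,-1)=\sqrt2$.

In the original setting of [5], we can say exactly for which cones the continuity hypothesis is unnecessary for (2).

THEOREM 3.6. *Let $0<p<1$ and let $K$ be a convex cone in a normed space $X$. Relation (2) holds throughout $X$ for every $p$-convex $Y$ with $Y-K=X$ if and only if $K=\{0\}$ or $K-K=X$. In these cases the supremum is attained at a linear functional, which need not be continuous.*

*Proof. Sufficiency.* If $K=\{0\}$, then $Y=X$ and we take $f=0$. Let $K-K=X$. Given $x,x'$, write $x'-x=k-k'$ with $k,k'\in K$, and put $g(t)=E(x+t(x'-x))$ for $t\in\mathbb R$. This function is finite. For $0\le t\le1$, Lemma 3.1 b) gives
$$g(t)\le E(x+k)+\|(1-t)k+tk'\|.$$
So the epigraph $W\subset\mathbb R^2$ of $g$ has interior points. It is $p$-convex by Lemma 3.1 c).

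By Proposition 2.5, $\bar W$ is the epigraph of a convex function $\bar g$ with $0\le\bar g\le g$, and $\operatorname{int}\bar W\subset W$. Being finite and convex, $\bar g$ is continuous, so $\operatorname{int}\bar W$ is its strict epigraph. Hence $g=\bar g$.

Thus $E$ is finite and convex on $X$. The Hahn–Banach theorem, applied to its directional derivative at $x$, gives a linear $f$ satisfying (5). Lemma 3.1 a) completes this part.

*Necessity.* Suppose that $K\ne\{0\}$ and $K-K\ne X$. Choose a nonzero linear functional $\psi$ vanishing on $K$, and choose $k_0\in K$, $h\in X^*$ with $h(k_0)=1$. Since the field $\mathbb Q(p)$ is countable, there is a $\mathbb Q(p)$-linear map $a:\mathbb R\to\mathbb R$ which is not $\mathbb R$-linear. The map $b=h-a\circ\psi$ is then $\mathbb Q(p)$-linear but not $\mathbb R$-linear, and $b(x+sk_0)=b(x)+s$ for all real $s$.

The set $Y=\{b\ge0\}$ is $p$-convex and $Y-K=X$. If $k\in K$ and $k-k_0\in Y$, then $h(k)\ge1$. Hence $E(-k_0)\ge1/\|h\|>0$.

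A linear functional $f$ bounded above on $Y$ vanishes on the group $\{b=0\}$, which contains $x-b(x)k_0$ for every $x$. So $f=f(k_0)\,b$. As $b$ is not $\mathbb R$-linear, this forces $f=0$. Therefore $S=0$, and (2) fails at $-k_0$. ∎

REMARK 3.7. Theorem 1.1 b) is contained in case (i) of Theorem 3.3. Case (iii) covers one-sided approximation in $L^q$, $1\le q\le\infty$, when $Y-K=X$ and $T$ is multiplication by a measurable function with values in $[\delta,1-\delta]$, $\delta>0$. Case (iv) covers one-sided uniform approximation for every admissible $T$. It also covers $K=X$, so Theorem 2.6 b) shows that no weaker condition on the spectrum would suffice in Theorem 3.3.

The proof of (7) adapts the Bernstein–Doetsch argument for midpoint convex functions. The series in Lemma 3.2 comes from the usual proof that positive functionals are continuous.

**4. Best approximation by elements of $T$-caverns.** Call $Y$ a *$T$-cavern* if $W=X\setminus Y$ is bounded, $T$-convex and has nonempty interior. The formula below is due to C. Franchetti and I. Singer [10] for open convex $W$. It was proved in [5], Theorem 4.1, for $T=pI$, $0<p<1$.

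THEOREM 4.1. *Let $T$ be admissible, and suppose that $X$ is complete or $T$ is scalar. If $Y$ is a $T$-cavern and $x\in W=X\setminus Y$, then*
$$d(x,Y)=\inf\{\sup f(W)-f(x):f\in X^*,\ \|f\|=1\}.$$

*Proof.* By Proposition 2.5, $\bar W$ is convex and $\operatorname{int}\bar W=\operatorname{int}W$. Hence $Y$ and $Y_1=X\setminus\bar W$ have the same closure, and $d(x,Y)=d(x,Y_1)$. Also $\sup f(W)=\sup f(\bar W)$ for every $f\in X^*$. The result follows from the case $T=\frac12I$, proved in [5], applied to $Y_1$. ∎

**REFERENCES**

[1] Aleman, A., *On some generalizations of convex sets and convex functions.* Anal. Numér. Théor. Approx., **14** (1985), 1–6.

[2] Andô, T., *On fundamental properties of a Banach space with a cone.* Pacific J. Math., **12** (1962), 1163–1169.

[3] Boţ, R. I., Grad, S. M. and Wanka, G., *Fenchel's duality theorem for nearly convex functions.* J. Optim. Theory Appl., **132** (2007), 509–515.

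[4] Campbell, J. M., *Pinch's conjecture on $a$-convexity.* arXiv:2609.30771 (2026).

[5] Cobzaş, Ş. and Muntean, I., *Duality relations and characterizations of best approximation for $p$-convex sets.* Anal. Numér. Théor. Approx., **16** (1987), 95–108.

[6] Cobzaş, Ş. and Mustăţa, C., *Best approximation in spaces with asymmetric norm.* Rev. Anal. Numér. Théor. Approx., **35** (2006), 17–31.

[7] Fechner, W. and Páles, Zs., *Convexity of sets in metric Abelian groups.* arXiv:1911.08863 (2019).

[8] Fenner, S., Green, F. and Homer, S., *Fixed-parameter extrapolation and aperiodic order.* arXiv:1212.2889.

[9] Ferguson, Le Baron O., *Approximation by Polynomials with Integral Coefficients.* Amer. Math. Soc., Providence, 1980.

[10] Franchetti, C. and Singer, I., *Best approximation by elements of caverns in normed linear spaces.* Boll. Un. Mat. Ital. B (5), **17** (1980), 33–43.

[11] Hardy, G. H., Littlewood, J. E. and Pólya, G., *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

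[12] Korneĭchuk, N. P., *Extremal Problems of Approximation Theory* (in Russian). Nauka, Moscow, 1976.

[13] Korneĭchuk, N. P., Ligun, A. A. and Doronin, V. G., *Approximation with Restrictions* (in Russian). Naukova Dumka, Kiev, 1982.

[14] Pinch, R. G. E., *$a$-convexity.* Math. Proc. Cambridge Philos. Soc., **97** (1985), 63–68.

[15] Ransford, T., *Potential Theory in the Complex Plane.* Cambridge Univ. Press, 1995.

[16] Rudin, W., *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York, 1987.
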